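# A short proof of the error bounds for moment-recovered approximations of regression and derivative functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mnatsakanov and Garai obtained error bounds and an asymptotic expansion for the recovery of a regression function from product moments, when the predictor is uniform on (0,1). We derive their theorem from one exact formula for the error, obtained by a single integration by parts. No Taylor remainder, higher moment or tail probability has to be estimated. The regression function is assumed bounded and continuous, with a continuous second derivative on (0,1) for the results of order $1/\alpha$. The $o(1/\alpha)$ term of the original uniform bound disappears. The corresponding results for a known predictor density bounded away from zero, and for the derivative of a $C^1$ density that vanishes at 1 and is known at 0, follow directly.

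*Keywords:* Hausdorff moment problem; Regression function; Beta kernel; Voronovskaya formula

## 1. Introduction

Suppose that a predictor $X$ and an integrable response $Y$ are known only through the product moments $m(j)=E(YX^j)$, $j=0,\dots,\alpha$, and that we want the regression function $r(x)=E(Y\mid X=x)$. Mnatsakanov and Garai [1] approximate $r$ by an explicit linear combination of these moments. Their main result [1, Theorem 1] treats $X\sim U(0,1)$. It bounds the error through the modulus of continuity of $r$ and, when $r''$ is continuous, gives an expansion and a uniform bound of order $1/\alpha$. The aim of this paper is a simpler proof of that theorem.

The approximant is an average of $r$ against a Beta density. It is the Beta operator of Lupaş [2], evaluated at $[\alpha x]/\alpha$ (see [3]). The proof in [1] combines the mean and variance of this density with Chebyshev's inequality and Taylor's formula. Gonska, Raşa and Stănilă [3] prove the expansion for Beta operators on $C^2[0,1]$. They derive a recursion for the central moments, find the asymptotics of these moments, and apply a theorem of Sikkema that controls the Taylor remainder.

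Our argument uses two known ideas. The first is integration by parts against the Beta density. This is Eq. (3.3) of [3], where it is applied to powers of $u-x$, and it is also Stein's identity for the Beta law [4,5]. The second is to express an approximation error exactly by divided differences. Stancu [6] did this for Bernstein polynomials, and Floater [7] used such a formula to obtain both bounds and asymptotics. We join the two by integrating by parts with the difference quotient of $r$ itself. The result already has the form of the required expansion, so the passage through moments and remainders drops out.

Section 2 contains the theorem, its proof, the case of a general known design, and a comparison with the earlier proofs. Section 3 treats the derivative of a density.

## 2. Approximations of $r(x)$

Throughout, $\alpha\ge1$ is an integer and $I$ is either $(0,1)$ or $[0,1]$. The sup-norm $\|r\|$ and the modulus of continuity
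$$\Delta(r,\delta)=\sup_{|u-x|\le\delta}|r(u)-r(x)|$$
are taken over $I$. Norms of derivatives are taken over $(0,1)$ and may be infinite.

### 2.1. Model 1: $X\sim U(0,1)$

Here $m(j)=\int_0^1u^jr(u)\,du$. For $x\in I$, let $k=[\alpha x]$ be the integer part of $\alpha x$. The approximant, denoted by $r_{\alpha,1}$ in [1], is
$$
r_\alpha(x)=\frac{(\alpha+1)!}{k!}\sum_{j=0}^{\alpha-k}\frac{(-1)^j\,m(k+j)}{j!\,(\alpha-k-j)!}. \tag{1}
$$
Put
$$
c=c_\alpha(x)=k+1-(\alpha+2)x=1-2x+[\alpha x]-\alpha x,
$$
and note that $|c|\le2$. In [1] the response lies in $[0,1]$, so $0\le r\le1$. We allow any bounded $r$.

**Theorem 1.** *Let $r$ be bounded and continuous on $I$.*

(i) *For every $\alpha\ge1$ and $\delta>0$,*
$$
\|r_\alpha-r\|\le\Delta(r,\delta)+\frac{2\|r\|}{\delta^2(\alpha+2)}. \tag{2}
$$
*As $\alpha\to\infty$, $r_\alpha\to r$ pointwise. The convergence is uniform if $r$ is uniformly continuous, in particular if $I=[0,1]$.*

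(ii) *If $r''$ is continuous on $(0,1)$, then for each $x\in(0,1)$, as $\alpha\to\infty$,*
$$
r_\alpha(x)-r(x)=\frac1{\alpha+2}\Big[c_\alpha(x)\,r'(x)+\frac12x(1-x)\,r''(x)\Big]+o\Big(\frac1\alpha\Big), \tag{3}
$$
*and for every $\alpha\ge1$,*
$$
\|r_\alpha-r\|\le\frac1{\alpha+2}\Big\{2\|r'\|+\frac18\|r''\|\Big\}. \tag{4}
$$

**Proof.** Fix $x\in I$, and let $U$ have the Beta density
$$
\beta(u)=\frac{(\alpha+1)!}{k!\,(\alpha-k)!}\,u^k(1-u)^{\alpha-k},\qquad 0<u<1.
$$
Expanding $(1-u)^{\alpha-k}$ by the binomial theorem shows that $r_\alpha(x)=E\,r(U)$.

*The exact formula.* Suppose for the moment that $r''$ is continuous and bounded on $(0,1)$. Define
$$
q(u)=\int_0^1r'\big(x+t(u-x)\big)\,dt,\qquad\text{so that}\qquad q'(u)=\int_0^1t\,r''\big(x+t(u-x)\big)\,dt. \tag{5}
$$
Both functions are bounded and continuous on $(0,1)$, and neither depends on $\alpha$. We have
$$
(u-x)\,q(u)=r(u)-r(x),\qquad \big(u(1-u)\beta(u)\big)'=\big(c-(\alpha+2)(u-x)\big)\beta(u).
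$$
By the product rule,
$$
\big(u(1-u)\beta(u)q(u)\big)'=\Big[c\,q(u)+u(1-u)q'(u)-(\alpha+2)\big(r(u)-r(x)\big)\Big]\beta(u).
$$
The function being differentiated tends to zero at 0 and 1. Integrating over $(0,1)$ therefore gives
$$
\boxed{\;(\alpha+2)\big(E\,r(U)-r(x)\big)=c\,E\,q(U)+E\big[U(1-U)\,q'(U)\big].\;} \tag{6}
$$

(i) Apply (6) to the functions $u$ and $(u-x)^2$, for which $q=1$ and $q=u-x$. The first gives $E(U-x)=c/(\alpha+2)$, and the second then gives
$$
(\alpha+2)\,E(U-x)^2=\frac{c^2}{\alpha+2}+E[U(1-U)]\le\frac43+\frac14<2. \tag{7}
$$
Thus $U\to x$ in probability, and $E\,r(U)\to r(x)$ for every bounded continuous $r$. Such an $r$ also satisfies
$$
|r(u)-r(x)|\le\Delta(r,\delta)+\|r\|\,\frac{(u-x)^2}{\delta^2}. \tag{8}
$$
This is clear when $|u-x|\le\delta$ or $|u-x|>2\delta$. In between, the left side is at most $2\|r\|$ and, via the midpoint, at most $2\Delta(r,\delta)$, so it is at most their average.

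Taking expectations in (8) and using (7) proves (2). For uniformly continuous $r$, let $\alpha\to\infty$ and then $\delta\to0$.

(ii) If $r''$ is bounded, then (5) gives $|q|\le\|r'\|$ and $|q'|\le\frac12\|r''\|$. Since $|c|\le2$ and $U(1-U)\le\frac14$, formula (6) proves (4). By the pointwise convergence in (i), the two expectations on the right of (6) tend to
$$
q(x)=r'(x)\qquad\text{and}\qquad x(1-x)\,q'(x)=\tfrac12x(1-x)\,r''(x).
$$
As $c$ is bounded, this proves (3).

If $r''$ is unbounded, (4) is trivial. For (3), take a smooth $\chi:[0,1]\to[0,1]$ that equals 1 near $x$ and vanishes near both endpoints. The functions $r^\pm=\chi r\pm(1-\chi)\|r\|$ have bounded continuous second derivatives and agree with $r$ near $x$. So both satisfy (3), with the same leading term, and $E\,r^-(U)\le E\,r(U)\le E\,r^+(U)$. $\square$

**Remark 1.** In [1], uniform convergence is asserted for $r$ "continuous on $(0,1)$". This must be read as continuity up to the endpoints, because that condition is necessary. Indeed, $r_\alpha$ is constant on $(0,1/\alpha)$ and on $(1-1/\alpha,1)$, so the oscillation of $r$ on each of these intervals is at most $2\|r_\alpha-r\|$. Uniform convergence therefore forces $r$ to have limits at 0 and 1, and it fails for $r(x)=\frac12+\frac14\sin(1/x)$. All other assertions of [1, Theorem 1] are proved above under the open-interval hypotheses as printed.

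**Example 1.** Neither constant in (4) can be lowered. For affine $r$, formula (6) reads $r_\alpha(x)-r(x)=c_\alpha(x)r'/(\alpha+2)$. Since $c_\alpha(x)\to-2$ as $x\uparrow1$, equality holds in (4). In particular, for $r(x)=(2x+3)/12$ the uniform error is exactly $1/(3(\alpha+2))$. This explains the numerical agreement reported in [1, Section 2.3].

For $r(u)=\cos(\omega(u-\frac12))$, expansion (3) gives $(\alpha+2)\,|r_\alpha(\frac12)-r(\frac12)|\to\omega^2/8$, while $\|r'\|\le\omega$ and $\|r''\|=\omega^2$. Letting $\omega\to\infty$ shows that $\frac18$ is best possible.

### 2.2. Model 2: $X$ has a known density

Let $X$ have a known density $f$ on $[0,1]$, and put $\psi=rf$. Now $m(j)=\int_0^1u^j\psi(u)\,du$, so the right side of (1) is $\psi_\alpha(x)$. The approximant of [1] is $r_{\alpha,2}=\psi_\alpha/f$.

**Corollary 1.** *Let $f\ge b>0$, and let $\psi$ be bounded and continuous on $I$.*

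(i) *For every $\alpha\ge1$ and $\delta>0$,*
$$
\|r_{\alpha,2}-r\|\le\frac1b\Big\{\Delta(\psi,\delta)+\frac{2\|\psi\|}{\delta^2(\alpha+2)}\Big\}.
$$

(ii) *If $\psi''$ is continuous on $(0,1)$, then for each $x\in(0,1)$,*
$$
r_{\alpha,2}(x)-r(x)=\frac{c_\alpha(x)\psi'(x)+\frac12x(1-x)\psi''(x)}{(\alpha+2)f(x)}+o\Big(\frac1\alpha\Big),
$$
*and for every $\alpha\ge1$,*
$$
\|r_{\alpha,2}-r\|\le\frac{2\|\psi'\|+\frac18\|\psi''\|}{b(\alpha+2)}.
$$

**Proof.** Write $r_{\alpha,2}-r=(\psi_\alpha-\psi)/f$ and apply Theorem 1 to $\psi$. $\square$

### 2.3. A comparison of the proofs

Part (i) follows the classical quadratic-majorant argument of Korovkin [8], with the second moment supplied by (6). The main saving is in part (ii).

A proof by Taylor's formula must find the asymptotics of $E(U-x)^2$ and then show that the expected remainder is $o(1/\alpha)$. The second step is not written out in [1], and the mean and variance alone do not justify it. For example, let $Z$ equal 1 with probability $x/(\alpha+2)$, equal 0 with probability $(1-x)/(\alpha+2)$, and equal $x$ otherwise. Then $Z$ has mean $x$ and variance $x(1-x)/(\alpha+2)$. Yet
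$$(\alpha+2)\big(E\,r(Z)-r(x)\big)=x\,r(1)+(1-x)\,r(0)-r(x),$$
which is not determined by the derivatives of $r$ at $x$.

A complete proof along those lines thus needs a further estimate on the kernel, usually of its fourth moment, and a splitting argument for the remainder. In [3] these are provided by Theorems 3.1, 5.1 and 5.2.

The proof above needs neither of these, nor the asymptotics of the variance. In (6) the factor $\alpha+2$ has already been absorbed, and the right side involves only averages of two fixed bounded functions. Bounding these averages gives (4), and taking their limits gives (3).

## 3. Approximating the derivative function

Let $Y$ have a density $g\in C^1[0,1]$ with $g(1)=0$, and take $I=[0,1]$. Define
$$
\mu(0)=-g(0),\qquad \mu(j)=-j\,E(Y^{j-1}),\quad j\ge1,
$$
and let $g'_\alpha$ be the right side of (1) with $\mu$ in place of $m$. This is the construction of [1, Section 3], with the value $\mu(0)$ made explicit. That value is used only for $x<1/\alpha$.

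**Corollary 2.** *Let $g\in C^1[0,1]$ be a density with $g(1)=0$.*

(i) *We have $g'_\alpha\to g'$ uniformly, and for every $\alpha\ge1$ and $\delta>0$,*
$$
\|g'_\alpha-g'\|\le\Delta(g',\delta)+\frac{2\|g'\|}{\delta^2(\alpha+2)}.
$$

(ii) *If $g'''$ is continuous on $(0,1)$, then for each $x\in(0,1)$,*
$$
g'_\alpha(x)-g'(x)=\frac{c_\alpha(x)g''(x)+\frac12x(1-x)g'''(x)}{\alpha+2}+o\Big(\frac1\alpha\Big),
$$
*and for every $\alpha\ge1$,*
$$
\|g'_\alpha-g'\|\le\frac{2\|g''\|+\frac18\|g'''\|}{\alpha+2}.
$$

**Proof.** Integration by parts gives $\mu(j)=\int_0^1u^jg'(u)\,du$ for all $j\ge0$. Apply Theorem 1 to $g'$. $\square$

## 4. Conclusion

The modulus-of-continuity bound, the pointwise expansion and the uniform rate in [1, Theorem 1] all follow from the identity (6). When $r''$ is continuous, the uniform bound holds for every $\alpha\ge1$ without an $o(1/\alpha)$ term, and its constants $2$ and $\frac18$ are best possible.
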